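# Throttling Equilibria in Second-Price Auctions Are Hard with Two Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Yan, Wang and Liu showed that second-price pacing equilibria can be computed exactly in polynomial time when the number of goods is constant. We determine how far this result extends to throttling, the other standard form of budget management. With only two goods, computing a $\delta$-approximate throttling equilibrium is PPAD-complete when $\delta$ is given in binary. Finding a point within any fixed $\ell_\infty$-distance below $1/2$ of an exact equilibrium is PPAD-hard as well. Our reduction uses an exponentially small $\delta$ and bids of exponential range. With one good, the equilibrium is unique and both tasks take polynomial time. This remains true for any number of goods that all rank the buyers in the same order.

## 1 Introduction

An advertising platform has to spread each advertiser's budget over many auctions, and it commonly does so in one of two ways. *Pacing* scales all bids of a buyer by one multiplier. *Throttling* keeps the bids as they are and admits buyer $i$ to each auction with probability $\theta_i$. In both cases, the market is in equilibrium when nobody overspends and only buyers with exhausted budgets are held back.

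In general second-price markets, both kinds of equilibria are PPAD-hard to approximate. For pacing, Huang et al. (2026a) showed that the difficulty disappears when goods are few. They compute an exact equilibrium in polynomial time for any constant number of goods or good types. This leads to our question: *for how many goods does the same tractability hold under throttling?*

Throttling equilibria can be irrational, so the counterpart of an exact algorithm is one whose running time is polynomial in the number of bits of accuracy. We give such an algorithm for one good. For two goods, none exists unless every problem in PPAD can be solved in polynomial time.

**Theorem 1.** *For second-price throttling games with two goods:*

*(a) Computing a $\delta$-approximate equilibrium, with $\delta>0$ given in binary, is PPAD-complete.*

*(b) For every fixed $\kappa<1/2$, computing a vector within $\ell_\infty$-distance $\kappa$ of an exact equilibrium is PPAD-hard.*

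**Theorem 2.** *A second-price throttling game with one good has a unique equilibrium. A vector within distance $\delta$ of it, and a $\delta$-approximate equilibrium, can be computed in time polynomial in the input size and $\log(1/\delta)$.*

The constant $1/2$ is tight, since the vector $(1/2,\ldots,1/2)$ achieves it. Part (a) makes no claim for constant or inverse-polynomial $\delta$.

### 1.1 Related Works

Conitzer et al. (2022) introduced second-price pacing equilibria, and Chen, Kroer and Kumar (2024) proved that computing one is PPAD-complete. Exact polynomial-time algorithms are known for constantly many buyers (Yan, Wang and Liu 2026) and for constantly many goods (Huang et al. 2026a).

Chen, Kroer and Kumar (2021) defined the throttling model used here. They proved existence, gave irrational examples, and showed that approximate second-price equilibria are PPAD-complete. Liu (2026) extended the hardness to every constant $\delta<1$, and Huang et al. (2026b) proved that exact computation is FIXP-complete. In all three reductions, the number of goods grows with the instance.

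We borrow several ideas. Our source problem is a restricted form of Pure-Circuit (Deligkas et al. 2024), and we use its technique of evaluating several purified copies of an input. Mehta (2014) and Deligkas, Fearnley and Savani (2020) obtained hardness from circuits with two-dimensional feedback. Gray codes with one undetermined bit appear in Friedrichs, Függer and Lenzen (2018). As in Liu (2026), our gates amplify by multiplying absence probabilities and purify by using two thresholds.

**Comparison with Huang et al. (2026a).** Their algorithm describes each good by its highest paced bid and recovers all multipliers from these few numbers. Three features of throttling defeat this approach.

- **The State of a Good.** The highest participating bid is random. Buyers far down the ranking still win occasionally, and this matters when their budgets are small. A single good can therefore host many almost independent auctions in separate bands of bids.

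- **Feedback.** By alternating between two goods, a computation can run from high bids to low bids. Whichever good is idle can carry one signal back up. A two-dimensional fixed-point problem needs a second returning signal, and no good is left to carry it.

- **Cancellation.** We return the second signal through a buyer who bids near the bottom of one good and near the top of the other. The signal is an exponentially small part of her expenditure and would normally be swamped by the bands in between. We remove their influence with a tower of buyers whose budget constraints carry out Heron's square-root iteration. The tower's error shrinks much faster than the signal does, so the signal can then be amplified.

## 2 Preliminaries

### 2.1 Second-Price Throttling Games

Buyer $i$ has a rational budget $B_i>0$ and a rational bid $b_{ij}\ge0$ on each good $j$. Each good ranks the buyers by bid, with ties broken by index. Buyers participate independently with probabilities $\theta_i$. The highest participant wins and pays the next participating bid, or zero if there is none.

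The *price* of a set of buyers on a good is the expected highest bid among its participating members, counted as zero if none participates. The price is monotone and subadditive in the set, and it is at most the largest bid in the set. For a single buyer it equals $b_{ij}\theta_i$.

The *cost* of $i$ on good $j$ is the probability that nobody above her participates, times the price of the buyers below her. Let $C_i$ be her total cost over all goods. She spends $\theta_iC_i$ in expectation.

**Definition 1** (Chen, Kroer and Kumar 2021). A vector $\theta$ of probabilities is a *$\delta$-approximate throttling equilibrium* if, for every buyer $i$:

(a) $\theta_iC_i\le B_i$;

(b) $\theta_iC_i<(1-\delta)B_i$ implies $\theta_i\ge1-\delta$.

The case $\delta=0$ is an *exact* equilibrium. The two conditions are equivalent to
$$
(1-\delta)F_i(\theta)\le\theta_i\le F_i(\theta),\qquad F_i(\theta):=\frac{B_i}{\max\{B_i,C_i\}}. \tag{1}
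$$

We use two known results.

**Theorem 3** (Chen and Deng 2009). *The following problem, 2D-Brouwer, is PPAD-complete. A Boolean circuit colors $\{0,\ldots,2^k-1\}^2$ with three colors. The bottom side has color 2, the rest of the left side has color 1, and the rest of the boundary has color 0. Find a unit square whose corners have all three colors.*

**Theorem 4** (Etessami and Yannakakis 2010). *Consider a family of maps $G:[0,1]^n\to[0,1]^n$ that are polynomial-time computable and have Lipschitz constant $2^{\mathrm{poly}}$ in the instance size. Finding $x$ with $\|G(x)-x\|_\infty\le\eta$, for $\eta>0$ given in binary, is in PPAD.*

### 2.2 Circuits with Two Feedback Nodes

In a *pure circuit*, every node is an output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$, where $0$ and $1$ are called *pure*, subject to the following rules.

- A NOR gate has one or two inputs. Its output is $1$ if all inputs are $0$, and is $0$ if some input is $1$.
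- An NPURIFY gate has one input and two outputs, at least one of which is pure. If the input is pure, both outputs equal its negation.

The circuit has *feedback nodes* $x_1,x_2$ if its nodes are ordered so that every input of a gate either precedes the gate's outputs or is one of $x_1,x_2$.

**Lemma 5.** *From a 2D-Brouwer instance, one can construct in polynomial time a pure circuit with two feedback nodes and a list of digit nodes, with the following property. Given any binary string that agrees with some solution on its pure digits, a trichromatic square can be found in polynomial time.*

*Proof.* Replace colors $1,2,0$ by the vectors $(1,0),(0,1),(-1,-1)$, and interpolate bilinearly to obtain a map $f$. On a square that misses a color, $\|f\|_\infty\ge1/3$. On a subsquare of side $1/16$, each coordinate of $f$ varies by at most $1/4$.

Let $m=k+4$, and identify $u\in\{0,\ldots,2^m-1\}^2$ with the point whose coordinates are $\min\{u_j/16,2^k-1\}$. Put $\lambda_j(u)=1$ if $f_j>0$ at that point or $u_j=0$, and $\lambda_j(u)=0$ otherwise. By the boundary condition, label $1$ implies $f_j\ge0$, and $u_j=2^m-1$ implies label $0$.

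Call a unit square of this finer grid *mixed* if neither label is constant on its corners. Then $\|f\|_\infty\le1/4$ there, so a mixed square lies in a trichromatic one.

NOR gates implement NOT, AND and OR. An OR of ANDs implements majority, with output $b$ whenever more than half of the inputs equal $b$. A tree of NPURIFY and NOT gates makes any number of *copies* of a node. At most one copy is $\bot$, and all copies equal the node if it is pure.

For each $j$, start from $s_1=x_j$. For $i=1,\ldots,m$, make three copies of $s_i$. Let the digit $d_i$ be their majority, and let $s_{i+1}$ be the conjunction of their OR and their negated AND.

If $s_i$ is pure, then $d_i=s_i$ and $s_{i+1}=0$. If $d_i=\bot$, two pure copies differ, so $s_{i+1}=1$ and any remaining digits are $10\cdots0$. Hence $d_1\cdots d_m$ has at most one $\bot$. In the reflected Gray code, its completions encode one integer $u_j$ or two consecutive integers. Moreover, $x_j=0$ gives $u_j=0$, and $x_j=1$ gives $u_j=2^m-1$.

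Now make five copies of all $2m$ digits. At least three of the five strings are pure, and these are completions. Apply a Boolean circuit for Gray decoding followed by $\lambda_j$ to each string, and let $x_j$ be the majority of the five results.

Suppose $\lambda_j$ had the same value $b$ on all completions. Then $x_j=b$, and the resulting $u_j$ forces $\lambda_j=1-b$, a contradiction. So every completion is a corner of a mixed square, which we find by testing at most four squares. ∎

### 2.3 Towers

A *$(D,\mu,L)$-tower* consists of buyers $e_1,\ldots,e_L$, ranked consecutively on good 1 from top to bottom. Each bids $D/\mu$ there and nothing elsewhere, and $e_m$ has budget $D\mu4^{-m}$. Write $DP_m$ for the price below $e_m$. Write $DP_0$ for the price of the tower together with everyone below it.

**Lemma 6.** *Consider a $\delta$-approximate equilibrium with $\delta\le\mu\le1/2$ and $2^{-L}\le P_L\le1$. Let $\eta$ be the sum of the participation probabilities above the tower.*

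*(i) We have $P_0\ge1/4$.*

*(ii) If $L(\mu+\eta)\le1/100$, then $\sum_m\theta_{e_m}\le8\mu$ and*
$$
P_0=1+O\big(L(\mu+\eta)+e^{-1/P_L}\big).
$$

*Proof.* We have $P_{m-1}\ge\max\{P_m,\theta_{e_m}/\mu\}$. If $P_m\le2^{-m}$, then (1) gives $\theta_{e_m}\ge\mu2^{-m-1}$. Thus $P_m\ge2^{-m-2}$ for every $m$, which proves (i).

For (ii), go down the tower. As long as the probabilities above $e_m$ sum to at most $1/2$, her budget gives $\theta_{e_m}\le8\mu2^{-m}$. The sum therefore never exceeds $\eta+8\mu$. By (1),
$$
P_{m-1}=\frac{\theta_{e_m}}{\mu}+(1-\theta_{e_m})P_m
=\big(1+O(\mu+\eta)\big)\Big(P_m+\frac{4^{-m}}{P_m}\Big).
$$

Up to this error, $u_m=2^mP_m$ follows the iteration $u\mapsto(u+1/u)/2$. In logarithmic coordinates this map is $\log\cosh$, which is 1-Lipschitz. So the total relative error is $O(L(\mu+\eta))$.

The exact iteration squares $(u-1)/(u+1)$ at each step. This ratio starts in $[0,e^{-1/u_L}]$, so after $L$ steps it is at most $e^{-2^L/u_L}=e^{-1/P_L}$. ∎

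## 3 Proof of Theorem 1

We first describe the market. We then prove that its equilibria solve the circuit, and finally bound the size of the reduction.

### 3.1 Our Reduction

Take the circuit of Lemma 5, and attach to each digit an extra one-input NOR gate, called its *readout*. Let $g$ be the number of nodes. The symbols $O$, $\Omega$ and $\asymp$ hide absolute constants, and $a\asymp b$ means $a=\Theta(b)$. For a sufficiently large integer constant $c_0$, put
$$
\Lambda=2^{c_0g},\qquad A=\Lambda^{25g},\qquad \varepsilon=A^{-10}.
$$

**Bands.** We arrange buyers in *bands* $0,\ldots,N$, each on one of the two goods. A band has a set of *readers* and at most three *inputs*, each with a coefficient in $[1/A,1]$. Every reader belongs to one band, her *home*, and serves as an input of at most one other band. There are two kinds of input.

- A *wire* has her home in an earlier band on the other good.
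- A *link* is the only reader of a later band, and no band strictly between the two lies on the good of the receiving band.

A band has at most one link. Coefficients are $1$ unless stated otherwise. Some readers are declared *heavy*, and all others are *light*.

A *pair* consists of two consecutive bands on the same good, where the only reader of the second is the link of the first. The pair's *input* enters the second band. Its *outputs* are the readers of the first.

**The sequence of bands.** Certain readers are *units* or *signals*. We create a fresh one for each use.

Band 0 lies on good 1 and has no inputs. Its readers are the units used on good 2. Bands 1 and 2 form a pair on good 2 with a unit as input. Its outputs are the units used on good 1. Band 3 lies on good 2 and has a unit as input. Its readers are signals of $x_2$.

Next we process the nodes in order. A NOR output has threshold $\tau=\Lambda^3$. The two outputs of an NPURIFY gate have thresholds $\Lambda^3$ and $\Lambda^6$. A node $v$ with threshold $\tau$ receives four consecutive *runs* of bands.

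1. On good 1, one band with eight readers. Its inputs are a unit with coefficient $1/\Lambda$ and, for each input node of $v$'s gate, a signal of that node with coefficient $1/\tau$.
2. On good 2, one band with a unit as input and one reader $a_v$, followed by eight pairs. Each pair has one reader of run 1 as its input and has a single output, who is heavy.
3. On good 1, a pair with input $a_v$ and one output $a'_v$.
4. On good 2, one band with input $a'_v$. Its readers are signals of $v$.

Immediately before each run, insert a pair on the other good, called a *relay*. After the last run, append one more relay on good 1, whose input is a signal from run 4 of $x_1$. Every other relay takes as its input the single output of the next relay. This is a valid link, because only a run on the other good separates them.

The outputs of the first relay are signals of $x_1$. Whenever run 1 of a node needs $x_1$ or $x_2$, it uses a signal from the first relay or from band 3, respectively.

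We end with a pair on good 1 whose input is a signal from run 4 of $x_2$. Call its single output $\mathsf y$. Finally, every band $k\ge1$ that has no unit among its inputs receives one with coefficient $1/A$. In total there are $O(g)$ bands and readers.

**Bids and budgets.** Let $\omega_k=\varepsilon^{(N+3)k}$. A reader $i$ of band $k$ has budget $\mu_i\omega_k$, where
$$
\mu_i=\begin{cases}1&\text{if $i$ is heavy},\\ \varepsilon&\text{if $i$ is a link},\\ \varepsilon^{k+2}&\text{otherwise.}\end{cases}
$$

On the good of band $k$, an input $\ell$ with coefficient $a$ has *nominal bid* $a\omega_k/\mu_\ell$. A reader has nominal bid $2\omega_k\varepsilon^{-k-1}$, unless she is a link of a band on the same good. In that case she keeps only her bid as a link.

Within a band, the readers thus rank above the wires, and the link ranks last. All bids of band $k$ are at least $\omega_k/\varepsilon$, and all bids of later bands are at most $\varepsilon\omega_k$.

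Add a buyer with budget 1 who bids $\varepsilon\omega_N$ on good 1. Also add the *inner tower*, a $(1,\varepsilon,L)$-tower with $2^{-L}=\varepsilon\omega_N/2$. It ranks directly below the readers of band 0.

**The second feedback path.** Put
$$
w=\varepsilon^2\omega_N/2,\qquad D=w^{-2},\qquad \sigma=10w^3,\qquad \delta=w^8.
$$
Actual bids equal nominal bids on good 1. On good 2, they equal nominal bids divided by $\sigma$.

Add the *outer tower*, a $(D,\delta,L')$-tower with $2^{-L'}=1/(4D)$. It ranks directly above band 0. The following table gives the remaining actual bids and budgets. All unspecified bids are zero.

| Buyer | Good 1 | Good 2 | Budget |
|---|---|---|---|
| $\mathsf b$ | $0$ | $2\delta^{-2}$ | $(1-3\sigma\Lambda^{-9})/\delta$ |
| $\mathsf r$ | $2\delta^{-2}$ | $\delta^{-2}$ | $1$ |
| $\mathsf p$ | $\delta^{-2}$ | $2w/(\varepsilon\sigma)$ | $\delta D$ |
| $\mathsf t$ | $0$ | $w/(\varepsilon\sigma)$ | $\varepsilon w\mu_{\mathsf y}$ |
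| $\mathsf y$ | already set | $w/\sigma$ | already set |
| $\mathsf o$ | $0$ | $w\mu_{\mathsf y}/\sigma$ | $1$ |

Good 1 starts with $\mathsf r$, $\mathsf p$ and the outer tower. Good 2 starts with $\mathsf b,\mathsf r$ and ends with $\mathsf p,\mathsf t,\mathsf y,\mathsf o$, whose nominal bids are at most $\varepsilon\omega_N$. Buyer $\mathsf p$ reads $\mathsf y$ through $\mathsf t$, and $\mathsf r$ passes the result to $\mathsf b$. The signal reappears as the small probability that $\mathsf b$ is absent.

### 3.2 Correctness of Our Reduction

Fix any $\delta$-approximate equilibrium $\theta$. Exact equilibria are included. Define
$$
q=(1-\theta_{\mathsf b})(1-\theta_{\mathsf r})/\sigma .
$$
Below $\mathsf r$, costs on good 2 can be computed from the nominal bids by ignoring $\mathsf b,\mathsf r$ and multiplying by $q$. From now on, prices in this part of good 2 are nominal.

For a buyer in this part, her *exposure* is $q$ times the probability that nobody between $\mathsf r$ and her participates. On good 1, her exposure is the probability that nobody above her participates. In both cases, cost equals exposure times price.

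**The top of the market.** Let $\xi$ be the cost of $\mathsf p$ on good 2. We first bound $q$ without assuming that the bands behave as intended.

**Lemma 7.** *The participation probabilities of $\mathsf r$, $\mathsf p$ and the outer tower sum to at most $\varepsilon/2$. Moreover, $\Lambda^{-9}\le q\le1$ and $q\asymp\xi/w+\Lambda^{-9}$.*

*Proof.* The lowest positive bidder on each good pays nothing, so she participates with probability at least $1/2$. Hence Lemma 6(i) applies to the inner tower, and the price below the outer tower lies in $[1/4,2/\varepsilon]$. For the outer tower, this gives $2^{-L'}\le P_{L'}\le w$ and $P_0\ge1/4$. The budgets of $\mathsf r$ and $\mathsf p$ now give $\theta_{\mathsf r}\le4/D$ and $\theta_{\mathsf p}\le8\delta$. By Lemma 6(ii), $P_0\le2$.

Let $E\le q$ be the exposure of $\mathsf p$ on good 2, and let $\pi\in[w\mu_{\mathsf y}/2,\,w]$ be the price below $\mathsf t$. Then
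$$
\xi=E\big(\theta_{\mathsf t}w/\varepsilon+(1-\theta_{\mathsf t})\pi\big),
\qquad C_{\mathsf t}=E(1-\theta_{\mathsf p})\pi. \tag{2}
$$
The budget of $\mathsf t$ yields $E\theta_{\mathsf t}\le4\varepsilon$, so
$$
\xi\le(4+q)w. \tag{3}
$$

Since $q\le1/\sigma$, we have $\gamma:=\xi/D\le1$. Therefore $C_{\mathsf p}\le3D$, which gives $\theta_{\mathsf p}\ge\delta/6$ and then $\theta_{\mathsf r}\le6\delta$. A second application of Lemma 6(ii) proves the first claim and shows that $P_0=1+O(w^5)$.

The actual bids below $\mathsf r$ on good 2 are at most $w^{-3}$. Consequently
$$
C_{\mathsf p}=D\big(1+\gamma+O(w^5)\big),\quad
C_{\mathsf r}=\delta^{-2}\theta_{\mathsf p}+O(w^{-3}),\quad
C_{\mathsf b}=\delta^{-2}\theta_{\mathsf r}+O(w^{-3}).
$$
Applying (1) three times gives, up to factors $1+O(w^5)$,
$$
\theta_{\mathsf p}=\frac{\delta}{1+\gamma},\qquad
\theta_{\mathsf r}=\delta(1+\gamma),\qquad
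\theta_{\mathsf b}=\frac{1-3\sigma\Lambda^{-9}}{1+\gamma}.
$$
As $\gamma/\sigma=\xi/(10w)$, it follows that
$$
q=\frac{\xi/(10w)+3\Lambda^{-9}}{1+\gamma}+O(w^2).
$$
This proves the lower bound on $q$ and the last claim. By (3), we also get $q\le(4+q)/10+4\Lambda^{-9}$, so $q\le1$. ∎

**Band equations.** For a reader $i$, let $z_i=\theta_i/\mu_i$ be her *value*. For $k\ge1$, let $S_k$ be the sum of the values of the inputs of band $k$, weighted by their coefficients. Let $S_0$ be the number $P_0$ of the inner tower.

If band $k$ lies on good 1, put $Q_k=1$. Otherwise put $Q_k=q\prod_h(1-\theta_h)$, where $h$ ranges over the heavy readers of earlier bands. We will prove that every reader $i$ of band $k$ satisfies
$$
\frac1{4Q_kS_k}\le z_i\le\frac6{Q_kS_k}. \tag{4}
$$

First note what (4) means for a pair of bands $k,k+1$ whose units have values $\asymp1$. Suppose its input has value $s$, with $s=\Omega(1/A)$ and $s=O(A)$. Then $S_{k+1}\asymp s$, so the link of band $k$ has value $\asymp1/(Q_{k+1}s)=\Omega(1/A)$. The outputs therefore have values $\asymp sQ_{k+1}/Q_k$. That is,
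$$
z_i\asymp s\ \text{ for a light output},\qquad
\frac{\theta_i}{1-\theta_i}\asymp s\ \text{ for a heavy output}. \tag{5}
$$

**Lemma 8.** *Every reader satisfies (4). Units have values $\asymp1$, light readers have values at most $A^4$, and heavy readers have $1-\theta_i=\Omega(1/\Lambda)$.*

*Proof.* Let $i$ be a reader of band $k$, with exposure $E_i\le1$ on its good. Her cost on the other good is at most $\varepsilon\omega_k$. If she is a wire or is $\mathsf y$, this holds because her bid there is at most $\varepsilon\omega_k$. If she is a link there, she ranks last in the receiving band, and any further band on that good comes after band $k$.

On her home good, the inputs of band $k$ have price between $\omega_kS_k/3$ and $\omega_kS_k$. For $k=0$, the inner tower and the buyers below it play this role. Each other reader $i'$ of the band adds at most $2\varepsilon\omega_kz_{i'}$ to the price below $i$. Everyone below the band adds at most $\varepsilon\omega_k$ in total. Hence
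$$
\frac{E_iS_k}{3}\le\frac{C_i}{\omega_k}\le E_iS_k+2\varepsilon+2\varepsilon\sum_{i'}z_{i'}. \tag{6}
$$

We now use induction on $k$. By the definition of a link, every reader ranked above $i$ on this good has her home in a band numbered at most $k$. The light readers of earlier bands participate with total probability $O(g\varepsilon A^4)$. The tower buyers above $i$, together with $\mathsf r$ and $\mathsf p$, contribute $O(\varepsilon)$ on good 1. Here we use Lemma 7 and, for $k\ge1$, the bound on the inner tower proved below with the case $k=0$. So the top reader of band $k$ has $Q_k/2\le E_i\le Q_k$.

There are $8g$ heavy readers, so $Q_k\ge\Lambda^{-9-16g}\ge1/A$. We also have $S_k\ge A^{-2}$. For $k=0$ this follows from Lemma 6(i), and for $k\ge1$ it holds because the band has a unit as an input.

The left side of (6) thus gives $z_i\le6/(Q_kS_k)\le A^4$. A band with several readers has only light ones, so the same argument applies to each of them in turn. The right side of (6) is then at most $2Q_kS_k$. Condition (b) gives the lower bound in (4), provided $\theta_i<1-\delta$. This proviso is immediate for light readers.

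Suppose $i$ is heavy, and let $\ell$ be the link of her band. Then $\ell$ is the only reader of band $k+1$, and her exposure is at most $(1-\theta_i)Q_k$. By (1) and (6),
$$
1/z_\ell\le2(1-\theta_i)Q_kS_{k+1}+4\varepsilon .
$$
It follows that
$$
\theta_i\le\frac6{Q_kz_\ell}\le12(1-\theta_i)S_{k+1}+24\varepsilon A .
$$
The input of this pair comes from an earlier band with $Q=1$ and $S=\Omega(1/\Lambda)$, so $S_{k+1}=O(\Lambda)$. Hence $1-\theta_i=\Omega(1/\Lambda)$, which exceeds $\delta$.

It remains to check the units before they are used. Once band 0 has been treated, its readers have values at most 24. The probabilities above the inner tower therefore sum to at most $\varepsilon$. Lemma 6(ii) bounds the tower's total participation by $8\varepsilon$ and gives $S_0\asymp1$, so these units have values $\asymp1$. Bands 1 and 2 use only these units. Once they have been treated, (5) gives the same conclusion for the remaining units. ∎

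**Signals.** For a node $v$, let $Z_v=\prod_h(1-\theta_h)^{-1}$, where $h$ ranges over its eight heavy readers. By Lemma 8, $1\le Z_v=O(\Lambda^8)$.

**Lemma 9.** *Every signal of a node $v$ has value in $[Z_v/\Lambda,\ \Lambda Z_v]$.*

*Proof.* Let $Q$ be the value of $Q_k$ at the start of run 2 of $v$. By (4) and (5), both $a_v$ and $a'_v$ have values $\asymp1/Q$. In run 4 we have $Q_k=Q/Z_v$. The signals created there thus have values $\asymp Z_v$.

Apply (5) to the $4g+1$ relays, from last to first. Each changes the value by at most a constant factor. For large $c_0$, the accumulated factor is at most $\Lambda$, which also keeps all values in the range required by (5). This covers the signals of $x_1$ from the first relay.

For $x_2$, equation (5) gives $z_{\mathsf y}\asymp Z_{x_2}$. Thus $\pi\asymp w\mu_{\mathsf y}Z_{x_2}$ in (2). Lemma 8 gives $E\ge1/(2A)$, so $\theta_{\mathsf t}\le8\varepsilon A<1-\delta$. Buyer $\mathsf t$ therefore spends at least half of her budget, and $E\theta_{\mathsf t}\asymp\varepsilon/Z_{x_2}$.

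Since $\mu_{\mathsf y}\le\varepsilon$, the term containing $\pi$ is negligible in the formula for $\xi$. Hence $\xi\asymp w/Z_{x_2}$, and Lemma 7 gives $q\asymp1/Z_{x_2}$. No heavy reader precedes band 3, so its readers have values $\asymp1/q\asymp Z_{x_2}$. ∎

**Recovering a solution.** Assign a node $v$ the value $0$ if $Z_v\le\Lambda$, the value $1$ if $Z_v\ge\Lambda^7$, and $\bot$ otherwise.

Let $\tau$ be the threshold of $v$, and let $s$ be the sum of the values of its input signals. The readers of run 1 have values
$$
\asymp t:=\frac1{1/\Lambda+s/\tau},
$$
and $t=\Omega(\Lambda^{-6})$. By (5), each heavy reader $h$ of $v$ has $\theta_h/(1-\theta_h)\asymp t$. Hence $Z_v\asymp(1+t)^8$. Lemma 9 now gives two implications.

- If every input node $u$ has $Z_u\le\tau/\Lambda^2$, then $t\asymp\Lambda$ and $v$ is assigned $1$.
- If some input node $u$ has $Z_u\ge\tau\Lambda$, then $t\le1$ and $v$ is assigned $0$.

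For $\tau=\Lambda^3$, the two cutoffs are $\Lambda$ and $\Lambda^4$. For $\tau=\Lambda^6$, they are $\Lambda^4$ and $\Lambda^7$. Thus all NOR gates are satisfied, and both outputs of an NPURIFY gate negate a pure input. For an arbitrary input $u$, the first output is pure if $Z_u\ge\Lambda^4$, and the second is pure otherwise.

We have obtained a solution of the circuit. Lemma 5 and Theorem 3 give the hardness in part (a).

For part (b), take $\theta$ to be exact, and consider a heavy reader $h$ of the readout of a digit. If the digit is $0$, then $t\asymp\Lambda$ and $\theta_h=1-O(1/\Lambda)$. If it is $1$, then $t\le\Lambda^{-3}$ and $\theta_h=O(\Lambda^{-3})$. Choose $c_0$ large enough in terms of $\kappa$. Comparing a $\kappa$-approximation of $\theta_h$ with $1/2$ then reveals every pure digit, which suffices by Lemma 5.

**Time Complexity.** All bids and budgets, as well as $\delta$, have $O(\log(1/w))=O(g^4)$ bits. The towers contain $O(g^4)$ buyers. The construction and the decoding therefore take polynomial time.

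For membership in PPAD, consider any game and any $\delta\in(0,1)$. The map $F$ in (1) is polynomial-time computable and $2^{\mathrm{poly}}$-Lipschitz. Its coordinates are at least
$$
\phi=\min\Big\{1,\ \min_iB_i\Big/\sum_j\max_i b_{ij}\Big\}.
$$
Apply Theorem 4 to $G=(1-\delta/2)F$ with $\eta=\delta\phi/2$. Every resulting point satisfies (1). This completes the proof of Theorem 1. ∎

## 4 One Good, and Extension to a Nonconstant Number of Goods

*Proof of Theorem 2.* Buyers who bid zero have $\theta_i=1$ and affect nobody. Number the others by rank, so that $b_1\ge\cdots\ge b_n>0$.

Choose $k\in[n]$ and $0\le s\le B_k/b_{k+1}$, with no upper limit when $k=n$. Set $\theta_i=1$ for $i\ge k$, and set $Q_k=s$ and $P_{k-1}=b_k$. For $i=k-1,\ldots,1$, define
$$
Q_i=Q_{i+1}+\frac{B_i}{P_i},\quad
\theta_i=\frac{B_i}{B_i+P_iQ_{i+1}},\quad
P_{i-1}=b_i\theta_i+(1-\theta_i)P_i. \tag{7}
$$

In an equilibrium, the last buyer pays nothing, so there is a first buyer $k$ with $\theta_k=1$. Later buyers pay nothing, and earlier buyers exhaust their budgets. Thus (7) holds with $Q_i$ the probability that nobody above $i$ participates and $P_i$ the price below $i$. In particular, $Q_1=1$. Conversely, (7) implies $Q_{i+1}=(1-\theta_i)Q_i$ and $\theta_iQ_iP_i=B_i$, so every $(k,s)$ with $Q_1=1$ yields an equilibrium.

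We claim that $P_i$ is nonincreasing in $s$ and $P_iQ_{i+1}$ is nondecreasing. This is clear for $i=k-1$. If it holds for $i$, then $\theta_i$ is nonincreasing, and so is $P_{i-1}$ because $b_i\ge P_i$. Also, $P_{i-1}Q_i=b_iB_i/P_i+P_iQ_{i+1}$ is nondecreasing. This proves the claim, and hence $Q_1=s+\sum_{i<k}B_i/P_i$ has slope at least 1.

The right endpoint for $k$ and the left endpoint for $k+1$ give the same $\theta$ and $Q_1$. Joining the intervals makes $Q_1$ a continuous function on a half-line that starts at 0 and has slope at least 1. It takes the value 1 exactly once, at a parameter in $[0,1]$.

All denominators in (7) are at least $\min\{b_n,\min_iB_i\}$. So $Q_1$ and $\theta$ are $2^{\mathrm{poly}}$-Lipschitz in the parameter, and they can be evaluated to any given number of bits in polynomial time. Run bisection until $|Q_1-1|$ is below the required tolerance. By the slope bound, the parameter is then equally accurate, and we obtain $\theta$ to the desired precision.

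For a $\delta$-approximate equilibrium, first replace each $B_i$ by $(1-\delta/2)B_i$. Expenditures are $2^{\mathrm{poly}}$-Lipschitz in $\theta$, so polynomially many bits of the new equilibrium satisfy Definition 1 for the original budgets. ∎

Huang et al. (2026a) merge goods that have identical valuations. Under throttling, identical rankings suffice.

**Corollary 10.** *Theorem 2 holds for any number of goods if they all induce the same ranking of the buyers. Theorem 1 holds for games whose goods induce at most two rankings.*

*Proof.* For a fixed ranking, each buyer's cost is linear in the bids. Replacing goods with a common ranking by one good with the summed bids therefore preserves every $C_i$. This proves the first statement. The second class contains all games with two goods, and our proof of PPAD membership applies to every game. ∎

## 5 Conclusion

A constant number of goods makes second-price pacing tractable. For high-precision computation of throttling equilibria, the boundary lies between one good and two. Two questions remain. Is the two-good problem still hard for constant or inverse-polynomial $\delta$? Is its exact version FIXP-complete? Our reduction answers neither, because its second feedback signal is exponentially small and its band equations are only approximate.
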